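# A sharp efficiency bound for monotone estimators of the extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an estimator of the extreme value index $\gamma$ monotone if stretching the sample towards its upper end never lowers it. We find the exact limit to the accuracy of such estimators. The bound holds at each single distribution satisfying a second order von Mises condition, for every real $\gamma$, and for monotone estimators of arbitrary form that are median unbiased in the (generalized) Pareto model. In particular, no asymptotically normal estimator of this kind improves the optimal asymptotic mean square error of the Hill estimator by a factor larger than $e^{4/e}/4=1.0889\ldots$ In the location invariant problem, the same sharp constant holds for the maximum likelihood estimator, for all $\gamma>-1/2$. The bound also gives, for every real $\gamma$, the exact local minimax risk of one-sided errors among all estimators. Finally, we prove a version without any second order condition, and show that monotone, power equivariant estimators cannot adapt to the second order parameter.

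## 1. Introduction and formulation of results

A great number of estimators of the extreme value index have followed those of Hill [18] and Pickands [24]. They are usually compared as in de Haan and Peng [16], by the asymptotic mean square error (AMSE) at the best number $k$ of order statistics.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Paulauskas and Vaičiulis [22] considered the statistics

$$G_n(k,r,u)=\frac1k\sum_{i=0}^{k-1}g_{r,u}\Big(\frac{X_{n-i,n}}{X_{n-k,n}}\Big),\qquad g_{r,u}(x)=x^r\ln^u x .$$

From them they obtained the generalized Hill estimator (GHE) of [3, 5, 21] and a new generalized moment ratio estimator (GMRE). They left open which combinations of such statistics are good ones. With the best $r$, the GHE improves the Hill estimator by at most 5%, and the GMRE by about 9% at best. Reduced-bias estimators [6, 14], on the other hand, can improve the rate of convergence.

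Our aim is to explain this gap and to measure it. Anything beyond 9% can be gained only by sometimes giving a lower estimate to a sample with a heavier tail.

Put $Q(y)=F^{\leftarrow}(1-e^{-y})$, $y>0$, so that $X_i=Q(E_i)$ with i.i.d. standard exponential $E_i$. We treat two problems together. In each we define a *local index* $\lambda_F$, *model laws* $P_\gamma$ and a class of *stretchings*.

* **(H)** Heavy tails, $\gamma>0$. Here $Q>0$ and $\lambda_F=(\ln Q)'>0$. The model law is Pareto, $Q(y)=e^{\gamma y}$. A stretching is a positive function $\varphi$ with $\varphi(x)/x$ nondecreasing.
* **(G)** The general case, $\gamma\in\mathbb R$. Here $Q'>0$ and $\lambda_F=(\ln Q')'$. The model law is generalized Pareto, $Q(y)=(e^{\gamma y}-1)/\gamma$. A stretching is a strictly increasing convex function.

The function being differentiated is assumed locally Lipschitz. The local index of $P_\gamma$ is the constant $\gamma$. If $\lambda_F(y)\to\gamma$, then $F$ has extreme value index $\gamma$.

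An estimator $T_n$ is **monotone** if

$$T_n(\varphi(x_1),\dots,\varphi(x_n))\ge T_n(x_1,\dots,x_n)$$

for every stretching $\varphi$ defined on an interval containing the $x_i$. Such an estimator is scale invariant, and in (G) also location invariant. Monotonicity is the classical requirement on a measure of tail weight, with respect to the star order in (H) and the convex order in (G) [1, 26]. If $\lambda_{F_1}\le\lambda_{F_2}$, then $Q_2\circ Q_1^{-1}$ is a stretching, and therefore

$$T_n(Q_1(E_1),\dots,Q_1(E_n))\le T_n(Q_2(E_1),\dots,Q_2(E_n)).\tag{1.1}$$

The Hill estimator, the GHE and all weighted sums of log-spacings with nonnegative weights are monotone in (H). The Pickands and probability weighted moment estimators are monotone in (G). Averages, minima, maxima and medians of monotone estimators are again monotone.

We use the second order condition in von Mises form:

$$A(t):=\lambda_F(\ln t)-\gamma\ \text{ has constant sign }\varsigma=\pm1\text{ for large }t,\text{ and }|A|\text{ varies regularly with index }\rho=-s<0.\tag{1.2}$$

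It implies the usual second order condition with the same function $A$. Choose $k_n\to\infty$, $k_n=o(n)$, with $\sqrt{k_n}\,|A(n/k_n)|\to1$, and write

$$Z_n=\varsigma\sqrt{k_n}\,(T_n-\gamma).$$

Define

$$\sigma=\gamma,\quad b=1\quad\text{in (H)};\qquad \sigma=\max(1+\gamma,-\gamma),\quad b=\frac{\sigma}{\sigma+s}\quad\text{in (G)}.$$

Our *benchmark* is the Hill estimator in (H), and the generalized Pareto maximum likelihood estimator in (G) when $\gamma>-1/2$. For the benchmark based on $k\sim\tau k_n$ order statistics it is known ([12]; [15], Theorems 3.2.5 and 3.4.2) that

$$Z_n\xrightarrow{d}\mathcal N\Big(\frac{b\tau^s}{1+s},\ \frac{\sigma^2}{\tau}\Big).\tag{1.3}$$

We must exclude estimators from which the bias at one particular $F$ has simply been subtracted. We call $T_n$ **centred** if, for all $x\in\mathbb R$, $\varepsilon>0$ and both signs,

$$\limsup_n P_{\gamma_n}\big(\pm\sqrt{k_n}(T_n-\gamma_n)\ge\varepsilon\big)\le\tfrac12,\qquad\gamma_n=\gamma+x/\sqrt{k_n}.$$

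This holds if $\sqrt{k_n}(T_n-\gamma_n)$ has a symmetric limit law under $P_{\gamma_n}$. It also holds if $T_n$ is *median unbiased*, that is, $P_{\gamma'}(\pm(T_n-\gamma')>0)\le1/2$ for all $\gamma'$.

Let $\Phi$ be the standard normal distribution function. For $c>0$ define $z(c)>0$ by

$$z^2(c)=\frac1{\sigma^2}\int_0^\infty(c-bt^s)_+^2\,dt=\frac{2s^2}{(1+s)(1+2s)}\,\frac{c^2}{\sigma^2}\Big(\frac cb\Big)^{1/s}.\tag{1.4}$$

The following is our main result.

**Theorem 1.1.** *In either problem, let $F$ satisfy (1.2) and let $T_n$ be monotone and centred. Suppose that either $T_n$ depends only on the $o(n)$ largest observations, or $\inf_{1<t\le t_1}\varsigma A(t)>0$ for every $t_1$. Then*

$$\limsup_{n\to\infty}P_F(Z_n\le c)\le\Phi(z(c))\qquad\text{for every }c>0.\tag{1.5}$$

No supremum over distributions appears in (1.5), and $T_n$ need not be smooth, linear or asymptotically normal. The second alternative covers estimators that use the whole sample; it holds, for example, for the Burr laws in (H). The bound cannot be improved.

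**Theorem 1.2.** *Let $F$ satisfy (1.2) and put*

$$\nu_\tau=\frac{b\tau^s}{1+2s},\qquad v_\tau^2=\frac{2(1+s)}{1+2s}\,\frac{\sigma^2}{\tau}.$$

*For all $\tau,\varepsilon>0$ there is a monotone, median unbiased estimator, depending on the $O(k_n)$ largest observations, for which $Z_n\xrightarrow{d}\mathcal N(\nu,v^2)$ with $0<\nu\le\nu_\tau+\varepsilon$ and $v\le v_\tau+\varepsilon$. Moreover, $\max_\tau(c-\nu_\tau)/v_\tau=z(c)$.*

Like the optimal estimators in [22], this estimator is tuned to $\gamma$, $\rho$ and $k_n$. Put

$$\kappa(\rho)=\Big[2^{-s}\Big(\frac{1+2s}{1+s}\Big)^{1+s}\Big]^{1/(1+2s)}.$$

**Corollary 1.1.** *Assume the conditions of Theorem 1.1, with $\gamma>-1/2$ in (G).*

*(a) Fix a level in $(1/2,1)$. The limiting quantile of the best tuned benchmark at this level is at most $\kappa(\rho)$ times the lower limit of the corresponding quantiles of $Z_n$.*

*(b) If $Z_n\xrightarrow{d}\mathcal N(\nu,v^2)$, then $\nu>0$, and the minimal AMSE of the benchmark, multiplied by $k_n$, is at most $\kappa^2(\rho)(\nu^2+v^2)$ in the limit.*

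*Both factors are the best possible for every $\gamma$ and $\rho$, and*

$$\max_{\rho<0}\kappa(\rho)=\tfrac12e^{2/e}=1.0435\ldots,\qquad\max_{\rho<0}\kappa^2(\rho)=\tfrac14e^{4/e}=1.0889\ldots$$

The same function $z(c)$ solves a problem in which all estimators compete. Fix $\gamma$, $L>0$ and a positive nonincreasing function $\bar A$, regularly varying with index $\rho<0$, and let $\sqrt{k_n}\bar A(n/k_n)\to1$. Let $\mathcal D_n$ consist of all $F$ whose index $\gamma_F$ satisfies

$$\sqrt{k_n}\,|\gamma_F-\gamma|\le L,\qquad|\lambda_F(y)-\gamma_F|\le\bar A(e^y)\quad\text{for all }y>0.$$

**Theorem 1.3.** *In either problem, for $0<c<L$,*

$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal D_n}\ \max_{\pm}\ P_F\big(\pm\sqrt{k_n}(T_n-\gamma_F)>c\big)=1-\Phi(z(c)),$$

*where the infimum is over all estimators. The limit is the same if only monotone estimators are allowed.*

Thus monotonicity costs nothing in the minimax sense. What it does is turn the minimax bound into a bound at every point.

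For heavy tails, regular variation of $A$ can be dropped altogether.

**Theorem 1.4.** *In (H), let $a=\lambda_F-\gamma$ be monotone, tend to zero and have constant sign $\varsigma=\pm1$. Fix $z>0$ and define $c_n$ by*

$$n\int_0^\infty(c_n-|a(y)|)_+^2e^{-y}dy=\gamma^2z^2.$$

*Every monotone median unbiased estimator satisfies*

$$\limsup_nP_F\big(\varsigma(T_n-\gamma)<c_n\big)\le\Phi(z).$$

*On the other hand, for every $\kappa>\kappa_*=(1-\frac12e^{-3/2})^{-1}=1.1255\ldots$ there is an intermediate sequence $k$ such that the Hill estimator satisfies, for both signs,*

$$\liminf_nP_F\big(\pm(\hat\gamma^H_n(k)-\gamma)\le\kappa c_n\big)\ge\Phi(z).$$

The last result concerns unknown $\rho$. We state it for the Burr laws $1-F(x)=(1+x^{-\rho/\gamma})^{1/\rho}$ used in the simulations of [22].

**Theorem 1.5.** *In (H), let $T_n$ be monotone and power equivariant: $T_n(x_1^\theta,\dots,x_n^\theta)=\theta\,T_n(x_1,\dots,x_n)$ for $\theta>0$. Then there is at most one $\rho<0$ for which $T_n-\gamma=O_P(n^{\rho/(1-2\rho)})$ under the Burr law with parameters $\gamma,\rho$.*

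Threshold rules such as the double bootstrap [9], which are designed to reach this rate for all $\rho$, can therefore do so only by giving up monotonicity.

Let us describe the closest earlier work. Csörgő, Deheuvels and Mason [8] found the best nonnegative kernel for weighted sums of log-spacings. For such linear statistics in (H), the factor $\kappa(\rho)$ follows from their result.

Lower bounds for arbitrary estimators were given in [2, 7, 10, 11, 17], and recently for confidence sets in [25, 27]. All of them involve uniformity over a class of distributions. Drees [11] derived minimax bounds under zero–one loss for $\gamma>0$, and showed that the Hill estimator gives nearly the shortest confidence intervals. In (H), Theorem 1.3 is a one-sided variant of his result. For real $\gamma$, optimal rates are given in [10]. We know of no earlier exact constant in that case, and of no earlier form of the pointwise bound (1.5).

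The use of median unbiasedness with the Neyman–Pearson lemma comes from Pfanzagl [23], and the criterion in Theorem 1.3 from Huber [19]. The proof of Theorem 1.5 adapts an argument of Lepskii [20].

In Section 2 we compare the estimators of [22] with the bound. Section 3 contains conclusions, and the proofs are collected in Section 4.

## 2. Theoretical comparison of the estimators

For a probability density $w$ on $(0,1)$, the statistic

$$\sum_{i\le k}\frac ik\,w\Big(\frac ik\Big)\ln\frac{X_{n-i+1,n}}{X_{n-i,n}}\tag{2.1}$$

is monotone in (H). Its asymptotic bias is $A(n/k)\int w(t)t^sdt$ and its asymptotic variance is $\gamma^2k^{-1}\int w^2$; see [8].

Put $R=\gamma r$. The limit laws found in [22] for the GHE and the GMRE are those of (2.1) with

$$w(t)=(1-R)t^{-R}\qquad\text{and}\qquad w(t)=(1-R)^2t^{-R}\ln(1/t),$$

respectively. Hence the GMRE, although it need not be monotone on every sample, has the limit law of a monotone estimator and obeys the bound.

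The table gives the ratio of the minimal AMSE of the Hill estimator to that of each competitor. The first two rows are computed from the formulas in [22], with the optimal $R$.

| $\rho$ | $-0.25$ | $-0.5$ | $-1$ | $-2$ | $-5$ |
|---|---|---|---|---|---|
| GHE | 1.0479 | 1.0496 | 1.0372 | 1.0201 | 1.0059 |
| GMRE | 1.0755 | 1.0884 | 1.0799 | 1.0523 | 1.0015 |
| bound $\kappa^2(\rho)$ | 1.0755 | 1.0887 | 1.0817 | 1.0602 | 1.0316 |

At the tabulated values $\rho\ge-1$, the GMRE is within 0.2% of the bound. The reason can be read from the weights. The optimal one is

$$K(t)=(1+1/s)(1-t^s),\qquad0<t<1.\tag{2.2}$$

This is the density of $e^{-Y}$, where $Y$ is a sum of two independent exponential variables with rates $1$ and $1+s$. The GMRE corresponds to two equal rates $1-R$, and the GHE to a single exponential variable. In (G), the optimal weight has a third exponential summand, with rate $\sigma$.

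The proof of Theorem 1.1 also says what happens to a centred estimator that is not monotone. For every $c'>c$ it gives two coupled samples, one a stretching of the other, such that the stretched sample receives the *smaller* estimate with probability at least

$$P_F(Z_n\le c)-\Phi(z(c'))-o(1).$$

Since $z(c)=o(c)$ as $c\to0$, this is bounded away from zero, for suitable $c$ and $c'$, whenever $Z_n$ has a normal limit with mean zero. If $Z_n\to0$ in probability, it can be made arbitrarily close to $1/2$.

## 3. Conclusions

Among estimators that respect the ordering of tails, the Hill and maximum likelihood estimators are nearly optimal at each distribution covered by Theorem 1.1. The possible gain in AMSE is the same function of $\rho$ in both problems and never exceeds 8.9%. For moderate $\rho$, the estimator of Paulauskas and Vaičiulis already realizes almost all of it. Removing the bias requires a violation of monotonicity, and so, for power equivariant estimators, does attaining the optimal rate for unknown $\rho$.

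Our results are asymptotic. We have not proved an analogue of Theorem 1.4 in the general problem (G).

## 4. Proofs

Throughout, $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Except in the proofs of Theorems 1.4 and 1.5, we write $k=k_n$ and use, along with $y$, the variable

$$t=(n/k)e^{-y}.$$

**Lemma 4.1.** *Let $\sup_y|\phi_n(y)|\to0$ and $n\,\mathrm E\phi_n^2(E_1)\to z^2$, $0\le z<\infty$. Put $\Psi_n(y)=y+\int_0^y\phi_n$. Let $\mathbb P_n$ and $\mathbb P_n^*$ be the laws of $(E_i)_{i\le n}$ and $(\Psi_n(E_i))_{i\le n}$.*

*If $\limsup\mathbb P_n(B_n)\le1/2$, then $\limsup\mathbb P_n^*(B_n)\le\Phi(z)$. If $\mathbb P_n(B_n)\to0$, then $\mathbb P_n^*(B_n)\to0$.*

*Proof.* Put $I(y)=\int_0^y\phi_n$. At the point $(\Psi_n(E_i))_{i\le n}$, the logarithm of $d\mathbb P_n/d\mathbb P_n^*$ equals

$$\Lambda_n=\sum_{i=1}^n\{\ln(1+\phi_n(E_i))-I(E_i)\}.$$

Integration by parts gives $\mathrm EI^j=j\,\mathrm EI^{j-1}\phi_n$, all functions being evaluated at $E_1$. Taking $j=1,2$, we see that $\phi_n-I$ has mean zero and variance $\mathrm E\phi_n^2$; this is the isometry of [13]. Taking $j=4$ and using Hölder's inequality, we get

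$$\mathrm E(\phi_n-I)^4\le5^4\,\mathrm E\phi_n^4=o(1/n).$$

Also $\sum_i\phi_n^2(E_i)\to z^2$ in probability. By Taylor's formula and Lyapunov's theorem, $\Lambda_n\xrightarrow{d}\mathcal N(-z^2/2,z^2)$.

For every $\eta>0$,

$$\mathbb P_n^*(B_n)\le\eta\,\mathbb P_n(B_n)+\mathrm E(1-\eta e^{\Lambda_n})_+.$$

For $\eta=e^{-z^2/2}$ the last term tends to $\Phi(z)-\eta/2$, which proves the first claim. Letting $\eta\to\infty$ proves the second. $\square$

The next lemma is the main step. We keep the tail of a distribution and replace its body by that of a model law with a shifted index.

**Lemma 4.2.** *Let $\varsigma A$ vary regularly with index $-s$, be bounded away from zero on bounded subsets of $(1,\infty)$, and satisfy $\varsigma\sqrt kA(n/k)\to1$. Let $c>0$, $\gamma_n\to\gamma$ and $\gamma_n'=\gamma_n+\varsigma c/\sqrt k$. For large $n$ there are numbers $y_n$ with the following properties.*

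*(i) $\varsigma A(e^y)\ge c/\sqrt k$ for $0<y<y_n$.*

*(ii) Let $F_n^*$ have the same function $Q$ as $P_{\gamma_n'}$ on $(0,y_n]$, and local index $\lambda_n(y)=\gamma_n+A(e^y)$ for $y>y_n$. If sets $B_n\subset\mathbb R^n$ satisfy $\limsup P_{\gamma_n'}(B_n)\le1/2$, then $\limsup P_{F_n^*}(B_n)\le\Phi(z(c))$.*

*Proof.* By [4], Theorems 1.5.2 and 1.5.3,

$$\varsigma\sqrt kA(e^y)\to t^s\ \text{ uniformly for bounded }t,\qquad\inf_{0<y'\le y}\varsigma\sqrt kA(e^{y'})\to t^s\ \text{ for fixed }t.\tag{4.1}$$

Put

$$t_0=(c/b)^{1/s},\qquad h_0(t)=(bt^s-c)/\sigma.$$

Then $h_0(t_0)=0$ and $\int_0^{t_0}h_0^2=z^2(c)$. We shall choose $y_n$ so that the corresponding value $t_n$ tends to $t_0$. In (G) we have $b<1$, so (i) follows from (4.1) for any such choice.

Let $Q^*$ and $Q^0$ belong to $F_n^*$ and $P_{\gamma_n'}$. Put $\Psi_n=(Q^0)^{-1}\circ Q^*$ and $\phi_n=\Psi_n'-1$, so that $\phi_n=0$ for $y<y_n$. We claim that there are $\beta,\epsilon>0$ with $\beta(1+\epsilon)<1/2$ such that $\phi_n$ is well defined for $t\ge k^{-1-\epsilon}$ and

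$$\sqrt k|\phi_n|\le Ct^{-\beta}\ \ (k^{-1-\epsilon}\le t\le t_n),\qquad\varsigma\sqrt k\phi_n\to h(t)\ \ (0<t<t_0),\qquad\int_0^{t_0}h^2=z^2(c).\tag{4.2}$$

Assume this for the moment, and redefine $\phi_n$ as zero for $t<k^{-1-\epsilon}$. This changes the sample $(Q^0(\Psi_n(E_i)))_{i\le n}$ with probability at most $k^{-\epsilon}$. Now $\sup|\phi_n|\to0$, and dominated convergence gives

$$n\,\mathrm E\phi_n^2(E_1)=k\int\phi_n^2\,dt\to z^2(c).$$

So (ii) follows from Lemma 4.1. It remains to choose $y_n$ and prove (4.2).

*Problem (H).* Take $y_n=\inf\{y:\varsigma A(e^y)<c/\sqrt k\}$. Then (i) holds, and $t_n\to t_0$ by (4.1). For $y>y_n$ we have $\phi_n=(\lambda_n-\gamma_n')/\gamma_n'$. This gives (4.2) with $h=h_0$.

*Problem (G).* Put

$$u=\frac{1+\gamma_n'Q^*}{(Q^*)'}-1.$$

Wherever $u>-1$, the function $\Psi_n$ is defined and $\phi_n=-u/(1+u)$. We have $u=0$ on $(0,y_n]$, and differentiation gives

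$$u'=-(\lambda_n-\gamma_n')-\lambda_nu,\qquad y>y_n.\tag{4.3}$$

Note also that in (G)

$$\sigma h_0+th_0'=t^s-c.\tag{4.4}$$

Let first $\gamma>-1/2$, so that $\sigma=1+\gamma$. Take $t_n=t_0$ and $\max(0,-\gamma)<\beta<1/2$. Solving (4.3), we get

$$u(y)=-\int_{y_n}^y(\lambda_n(y')-\gamma_n')\exp\Big(-\int_{y'}^y\lambda_n\Big)dy'.$$

For large $n$ we have $\lambda_n\ge-\beta$ on $(y_n,\infty)$. Together with (4.1), this gives $\sqrt k|u|\le Ct^{-\beta}$ and

$$-\varsigma\sqrt k\,u\to h(t)=\int_t^{t_0}(x^s-c)\Big(\frac tx\Big)^\gamma\frac{dx}x.$$

In particular $u\to0$ uniformly for $t\ge k^{-1-\epsilon}$, and the first two relations in (4.2) follow.

The limit satisfies $\gamma h-th'=t^s-c$. By (4.4), the function $f=h+h_0$ then satisfies $tf'=\gamma h-(1+\gamma)h_0$. Hence

$$(tf^2)'=f\,(f+2tf')=(1+2\gamma)(h^2-h_0^2).$$

Since $f(t_0)=0$ and $tf^2(t)\to0$ as $t\to0$, we obtain $\int_0^{t_0}h^2=\int_0^{t_0}h_0^2=z^2(c)$.

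Now let $\gamma\le-1/2$, so that $\sigma=-\gamma$. We choose $y_n$ so that $F_n^*$ and $P_{\gamma_n'}$ have the same right endpoint. For $t\le2t_0$, the function

$$\tilde u(y)=\int_y^\infty(\lambda_n(y')-\gamma_n')\exp\Big(\int_y^{y'}\lambda_n\Big)dy',$$

with $\lambda_n(y)=\gamma_n+A(e^y)$, solves the equation in (4.3). By (4.1), uniformly for $0<t\le2t_0$,

$$\varsigma\sqrt k\,\tilde u\to\int_0^t(x^s-c)\Big(\frac xt\Big)^\sigma\frac{dx}x=h_0(t).$$

As $h_0$ changes sign at $t_0$, the continuous function $\tilde u$ has a zero $y_n$ with $t_n\to t_0$. For this choice, $u=\tilde u$ on $[y_n,\infty)$ by uniqueness. So (4.2) holds with $h=-h_0$. $\square$

*Proof of Theorem 1.1.* Suppose that $T_n$ depends only on the $o(n)$ largest observations. We may then change $\lambda_F$ on a bounded interval $(0,y_1)$, keeping $Q$ unchanged beyond it, because this alters $T_n$ with probability tending to zero. So in both cases we may assume that $\varsigma A$ is bounded away from zero on bounded sets.

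Take $c'>c$ and apply Lemma 4.2 with $c'$ in place of $c$ and with $\gamma_n=\gamma$. Since $T_n$ is centred, the sets

$$B_n=\{Z_n\le c\}=\{\varsigma\sqrt k(T_n-\gamma_n')\le-(c'-c)\}$$

satisfy $\limsup P_{\gamma_n'}(B_n)\le1/2$. By (i), $\varsigma\lambda_{F_n^*}\le\varsigma\lambda_F$ everywhere. Hence (1.1) and (ii) give

$$P_F(B_n)\le P_{F_n^*}(B_n)\le\Phi(z(c'))+o(1).$$

Let $c'\downarrow c$. $\square$

Monotonicity was used only in the first inequality of the last display. Without it, that inequality holds up to the probability that (1.1) fails, which justifies the remark at the end of Section 2.

We now construct the estimators that approach the bound. Let $w$ be a probability density supported in $[t_1,t_2]\subset(0,\infty)$. Suppose that $p(t)=tw(t)$ is Lipschitz and unimodal, and that $p'$ has bounded variation. With $D_i=X_{n-i+1,n}-X_{n-i,n}$, put

$$R_n=\sum_ip\Big(\frac ik\Big)\ln\frac{X_{n-i+1,n}}{X_{n-i,n}}\quad\text{in (H)},\qquad R_n=\frac{\sum_i(i/k)^{1+\gamma}\,p'_+(i/k)\,D_i}{\sum_i(i/k)^{1+\gamma}\,p'_-(i/k)\,D_i}\quad\text{in (G)}.$$

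Here $p'_\pm$ are the positive and negative parts of $p'$.

Both statistics are monotone. In (H) this is clear. In (G), a stretching multiplies the $D_i$ by factors that are nonincreasing in $i$, and by unimodality all indices in the numerator precede those in the denominator.

Let $M_n(\gamma')$ be the smallest median of $R_n$ under $P_{\gamma'}$. It is nondecreasing in $\gamma'$ by (1.1). Define, allowing infinite values,

$$T_n=\sup\{\gamma':M_n(\gamma')\le R_n\}.$$

This estimator is monotone. It is median unbiased, because $R_n$ has a continuous law under $P_{\gamma'}$ and

$$\{T_n>\gamma'\}\subset\{R_n\ge M_n(\gamma')\}\subset\{T_n\ge\gamma'\}.$$

**Lemma 4.3.** *Let $F_n$ have local index $\gamma+k^{-1/2}a_n(t)$, where the $a_n$ are uniformly bounded on $[t_1/2,2t_2]$. Put $J=\gamma w$ in (H) and $J=p'+\gamma w$ in (G). Then, under $F_n$,*

$$\sqrt k(T_n-\gamma)-\int wa_n\xrightarrow{d}\mathcal N(0,\|J\|^2).$$

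*Proof.* Let $E_{(i)}$ be the $i$th largest of $E_1,\dots,E_n$. By Rényi's representation, $E_{(i)}-E_{(i+1)}=\xi_i/i$ with i.i.d. standard exponential $\xi_i$. Uniformly for $t_1k\le i\le t_2k+2$ and $y\in[E_{(i+1)},E_{(i)}]$, we have $t=i/k+o_P(1)$.

Put $S_n=R_n-\gamma$ in (H), and $S_n=p_*\ln R_n$ in (G), where $p_*=\max p=\int p'_+=\int p'_-$. We show that

$$\sqrt kS_n=\frac1{\sqrt k}\sum_iJ\Big(\frac ik\Big)(\xi_i-1)+\int wa_n+o_P(1).\tag{4.5}$$

In (H), the $i$th log-spacing is $\gamma\xi_i/i+k^{-1/2}\int_{E_{(i+1)}}^{E_{(i)}}a_n\,dy$. Multiplying by $p(i/k)$ and summing gives (4.5).

In (G), let $\ell=\lceil t_2k\rceil+1$. Uniformly for $y\in[E_{(i+1)},E_{(i)}]$ and $t_1k\le i\le t_2k$,

$$y-E_{(\ell)}=\ln\frac{t_2k}{i}+\sum_{i\le j<\ell}\frac{\xi_j-1}j+O_P\Big(\frac{\ln k}k\Big).$$

Integrate the local index from $E_{(\ell)}$ to $y$ to obtain $\ln Q'(y)$, and use $D_i=\int_{E_{(i+1)}}^{E_{(i)}}Q'$. This gives, uniformly in $i$,

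$$(i/k)^{1+\gamma}D_i=C_nk^{-1}\xi_i\{1+k^{-1/2}V_n(i/k)+o_P(k^{-1/2})\},$$

where $C_n>0$ does not depend on $i$ and

$$V_n(t)=\gamma\sqrt k\sum_{kt\le j<\ell}\frac{\xi_j-1}j+\int_t^{t_2}a_n(x)\frac{dx}x.$$

By Donsker's theorem, $V_n$ is bounded in probability and asymptotically equicontinuous on $[t_1,t_2]$. Approximating it by step functions and applying the law of large numbers, we find that the numerator and denominator of $R_n$, divided by $C_n$, equal

$$p_*+\frac1k\sum_ip'_\pm(i/k)(\xi_i-1)+\frac1{\sqrt k}\int p'_\pm V_n+o_P(k^{-1/2}).$$

By Fubini's theorem,

$$\int p'V_n=\frac\gamma{\sqrt k}\sum_jw(j/k)(\xi_j-1)+\int wa_n.$$

Taking the logarithm of the ratio proves (4.5).

The sum in (4.5) converges in law to $\mathcal N(0,\|J\|^2)$, and $\|J\|>0$. Taking $a_n\equiv x$, we see that the value of $\sqrt kS_n$ corresponding to $R_n=M_n(\gamma+x/\sqrt k)$ tends to $x$, for every $x$. Since $M_n$ is monotone and $\sqrt kS_n$ is tight, it follows that $\sqrt k(T_n-\gamma)=\sqrt kS_n+o_P(1)$. $\square$

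*Proof of Theorem 1.2.* By (1.2) and Lemma 4.3, $Z_n\xrightarrow{d}\mathcal N(\int wt^s,\|J\|^2)$. Replacing $w(t)$ by $w(t/\tau)/\tau$ multiplies the mean by $\tau^s$ and the variance by $1/\tau$. So it suffices to take $\tau=1$.

The density (2.2) satisfies

$$\int Kt^s=\frac1{1+2s},\qquad\|K\|^2=\frac{2(1+s)}{1+2s}.$$

In (H) take $w=K$. In (G) take, for some $\theta>1/2$,

$$w(t)=\theta t^{\theta-1}\int_t^1K(x)x^{-\theta}dx,\qquad0<t<1.$$

This is the density of the product of independent variables with densities $K$ and $\theta t^{\theta-1}$ on $(0,1)$. Hence

$$\int wt^s=\frac{\theta}{(\theta+s)(1+2s)}.$$

In both problems, $y\mapsto p(e^{-y})$ is the density of a sum of independent exponential variables. It is therefore log-concave, and $p$ is unimodal.

In (G) we have $p'=\theta(w-K)$, $w(1)=0$, and $w(t)=O(t^{-\beta})$ for some $\beta<1/2$. Integration by parts gives $\int wp'=\|w\|^2/2$, so that $\theta\int wK=(\theta-\frac12)\|w\|^2$. Since $J=(\theta+\gamma)w-\theta K$, we obtain

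$$\|J\|^2=\theta^2\|K\|^2+(\theta+\gamma)(1+\gamma-\theta)\|w\|^2.$$

If $\gamma\ne-1/2$, take $\theta=\sigma$; the last term vanishes, and the mean and variance are $\nu_1$ and $v_1^2$. If $\gamma=-1/2$, the last term is negative, and we take $\theta$ close to $\sigma=1/2$.

These densities do not yet have compact support in $(0,\infty)$. Replace $p$ by $(p-\delta)_+$ and normalize. The new density satisfies the conditions imposed before Lemma 4.3. As $\delta\to0$, its mean $\int wt^s$ and its variance $\|J\|^2$ converge to the values above, by dominated convergence.

Finally, $(c-\nu_\tau)/v_\tau$ is maximal at $\tau=(c/b)^{1/s}$, and substitution gives (1.4). $\square$

*Proof of Corollary 1.1.* Let $c(z)$ be the inverse of $z(c)$. By Theorem 1.2, $c(z)=\min_\tau(\nu_\tau+zv_\tau)$. By Theorem 1.1, the lower limit of the $\Phi(z)$-quantiles of $Z_n$ is at least $c(z)$. By (1.3), the best limiting quantile of the benchmark is

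$$c_0(z)=\min_\tau\Big(\frac{b\tau^s}{1+s}+\frac{z\sigma}{\sqrt\tau}\Big).$$

The minimum of $\alpha_1\tau^s+\alpha_2\tau^{-1/2}$ is proportional to $(\alpha_1\alpha_2^{2s})^{1/(1+2s)}$. Therefore $c_0(z)=\kappa(\rho)c(z)$, which proves (a).

In (b), Theorem 1.1 gives $\nu+zv\ge c(z)$ for all $z>0$. Since $c(z)/z\to\infty$ as $z\to0$, this forces $\nu>0$. Taking $z=\sqrt{2s}$ and using the Cauchy–Schwarz inequality, we get

$$\nu^2+v^2\ge\frac{c^2(\sqrt{2s})}{1+2s}.$$

For the benchmark, the AMSE and the expression defining $c_0(\sqrt{2s})$ are minimized at the same $\tau$, where the standard deviation is $\sqrt{2s}$ times the bias. So its minimal normalized AMSE is $c_0^2(\sqrt{2s})/(1+2s)$, and (b) follows. The same computation for $(\nu_\tau,v_\tau)$, together with Theorem 1.2, shows that both factors are the best possible.

With $q=(1+s)/(1+2s)\in(1/2,1)$, we have $\ln\kappa=-q\ln q-(1-q)\ln2$. The maximum is attained at $q=2/e$ and equals $2/e-\ln2$. $\square$

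*Proof of Theorem 1.3.* Let $T_n$ be arbitrary. For each $n$, at least one sign $\varsigma$ satisfies $P_\gamma(\varsigma(T_n-\gamma)<0)\le1/2$. Passing to subsequences, we may assume that this sign is fixed.

Take $c<c'<L$ and apply Lemma 4.2 with $c'$ in place of $c$, with $A=\varsigma\bar A$ and with $\gamma_n=\gamma-\varsigma c'/\sqrt k$. Then $\gamma_n'=\gamma$. The law $F_n^*$ has index $\gamma_n$ and belongs to $\mathcal D_n$ by (i). By (ii),

$$P_{F_n^*}\big(\varsigma\sqrt k(T_n-\gamma_n)>c\big)\ge P_{F_n^*}\big(\varsigma(T_n-\gamma)\ge0\big)\ge1-\Phi(z(c'))-o(1).$$

Letting $c'\downarrow c$ gives the lower bound.

For the upper bound, use the estimator of Theorem 1.2 with $\tau=(c/b)^{1/s}$. Lemma 4.3 applies to every sequence $F_n\in\mathcal D_n$, and

$$\Big|\int wa_n-\sqrt k(\gamma_{F_n}-\gamma)\Big|\le\int wt^s+o(1).$$

So, for small $\varepsilon$, both error probabilities are at most $1-\Phi\big((c-\nu_\tau-\varepsilon)/(v_\tau+\varepsilon)\big)+o(1)$, uniformly over $\mathcal D_n$. Let $\varepsilon\to0$. $\square$

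*Proof of Theorem 1.4.* Clearly $c_n\to0$. Put $\gamma_n'=\gamma+\varsigma c_n$, and let $F_n^*$ have local index $\gamma+\varsigma\min(|a|,c_n)$ and $Q^*(0)=1$. Then $\ln Q^*=\gamma_n'\Psi_n$, with $\Psi_n$ as in Lemma 4.1 and

$$\phi_n=-\varsigma(c_n-|a|)_+/\gamma_n'.$$

Apply Lemma 4.1 to the events $\{\varsigma(T_n-\gamma_n')<0\}$, and then (1.1). This proves the first assertion.

For the second, put $N=\gamma^2z^2/c_n^2$ and $\delta=\kappa_*-1=1/(2e^{3/2}-1)$. Define

$$f(t)=\Big(1-\frac1{c_n}\Big|a\Big(\ln\frac n{Nt}\Big)\Big|\Big)_+,\qquad0<t<n/N,$$

and $f=0$ otherwise. This function is nonincreasing, $0\le f\le1$, and $\|f\|=1$. Let $\bar t$ be the right end of its support; then $N\bar t=o(n)$. We claim that

$$\int_0^tf\ge\sqrt t-\delta t\qquad\text{for some }t\in(0,\bar t\,].\tag{4.6}$$

Put $t_1=(1+\delta)^{-2}$ and $t_2=(2\delta)^{-2}$. Let $f_*=1$ on $(0,t_1)$, $f_*(t)=1/(2\sqrt t)-\delta$ on $[t_1,t_2]$, and $f_*=0$ afterwards. This function is nonincreasing, and

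$$\int_0^tf_*=\min(t,\sqrt t-\delta t)\quad(t\le t_2),\qquad\|f_*\|^2=\frac14+\frac12\ln\frac{1+\delta}{2\delta}=1.$$

Suppose that (4.6) fails. Since $f\le1$ and $\sqrt t-\delta t$ is maximal at $t_2$, we then have $\int_0^tf\le\int_0^tf_*$ for all $t>0$. Hence $\int fg\le\int f_*g$ for every nonnegative nonincreasing $g$. Taking $g=f$ and $g=f_*$ gives

$$1=\|f\|^2\le\int ff_*\le\|f_*\|^2=1.$$

So $f=f_*$ almost everywhere. But $f_*$ satisfies (4.6) at $t_1$, a contradiction.

Take $t$ from (4.6); note that $t\ge t_1$. Put $k=\lfloor(1-\epsilon)Nt\rfloor$, which is an intermediate sequence. With the notation of Lemma 4.3,

$$\hat\gamma_n^H(k)-\gamma=\frac\gamma k\sum_{i\le k}(\xi_i-1)+\varsigma W_n.$$

Given $E_{(k+1)}=y$, the variable $W_n\ge0$ is distributed as the average of $k$ independent copies of $\int_0^{E_1}|a(y+x)|\,dx$.

With probability tending to one, $E_{(k+1)}>\ln(n/(Nt))$. On this event $|a(y+x)|\le c_n$, so the conditional variance of $W_n$ is at most $2c_n^2/k$. By monotonicity of $|a|$ and (4.6), its conditional mean is at most

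$$c_n\Big(1-\frac1t\int_0^tf\Big)\le c_n(\kappa_*-t^{-1/2}).$$

The first term in the expansion of the Hill estimator is asymptotically normal with mean zero and standard deviation $\gamma/\sqrt k$, and

$$z\gamma/\sqrt k\sim c_n\big((1-\epsilon)t\big)^{-1/2}.$$

Adding the last two expressions and choosing $\epsilon$ small proves the assertion. $\square$

*Proof of Theorem 1.5.* By equivariance we may take $\gamma=1$. Suppose that the stated rate holds at two Burr laws $F_1,F_2$ with $s_1<s_2$. Their local indices are $\lambda_j(y)=1/(1-e^{-s_jy})$, and there is $\delta>0$ such that

$$\frac{\lambda_1(y)}{\lambda_2(y)}-1=e^{-s_1y}\,\frac{1-e^{-(s_2-s_1)y}}{1-e^{-s_1y}}\ge\delta e^{-s_1y},\qquad y>0.$$

Fix $c>0$, and put $r_n=n^{-s_1/(1+2s_1)}$ and $\theta_n=1+2cr_n$. Let $F_n^0$ be the law of $X^{\theta_n}$, where $X$ has law $F_2$. Its local index is $\theta_n\lambda_2$. By equivariance, $T_n=\theta_n+o_P(r_n)$ under $F_n^0$. So the events $B_n=\{T_n\le1+cr_n\}$ satisfy $P_{F_n^0}(B_n)\to0$.

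Let $F_n^*$ have local index $\min(\lambda_1,\theta_n\lambda_2)$. This equals $\theta_n\lambda_2$ for $y\le y_n$, where $\delta e^{-s_1y_n}=2cr_n$. Choose the scale so that $Q^*=Q^0$ there.

For $y>y_n$, both local indices are $1+O(r_n)$ uniformly. Hence, for $\Psi_n=(Q^0)^{-1}\circ Q^*$, the function $\phi_n=\Psi_n'-1$ vanishes on $(0,y_n)$ and is $O(r_n)$ elsewhere. It follows that

$$n\,\mathrm E\phi_n^2(E_1)=O\big(nr_n^{2+1/s_1}\big)=O(1).$$

Lemma 4.1, applied along subsequences, gives $P_{F_n^*}(B_n)\to0$. By (1.1), $P_{F_1}(B_n)\to0$. As $c$ is arbitrary, this contradicts $T_n-1=O_P(r_n)$ under $F_1$. $\square$
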